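# A Direct Proof of the Bias-Variance Decomposition for Strictly Proper Scores and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the general bias-variance decomposition for strictly proper scores, the central theorem of the thesis of Gruber (2025). The convex conjugate of the negative entropy vanishes at the score of every prediction. Once this is inserted into the definitions of bias and variance, the decomposition is a cancellation. The proof exchanges no arguments in a Bregman divergence and constructs no central prediction. It covers arbitrary outcome spaces without assuming convexity or semicontinuity. It also applies to non-strictly proper scores, which answers a question raised in the thesis.

## 1 Introduction

### 1.1 Motivation

Proper scores evaluate predicted distributions in classification, regression, and generative modeling. Gruber (2025) builds a framework for uncertainty quantification on a theorem that splits the expected score into bias, variance, and noise. The theorem first appeared as Theorem 3.2 of Gruber and Buettner (2023).

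Its proof extends the duality of Bregman divergences to spaces of distributions. This route requires an invertible subgradient, and the thesis asks whether the result survives without one (Gruber, 2025, Section 5.2). We show that the duality results can be skipped altogether.

### 1.2 Overview

Our **core contributions** are the following:

- We prove the decomposition, with its original terms, directly from the definitions. The only outside result we use is Fubini's theorem (cf. Section 2.1).
- The same proof covers all proper scores. We determine exactly when the bias can still be written as a function of the target's score and the mean score (cf. Sections 2.2 and 2.3).
- As a supplement, we prove the thesis's calibration inequality for entropies of proper scores without Jensen's inequality. We also show that it can fail for arbitrary concave functions (cf. Section 3).

### 1.3 Preliminaries

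This section contains the definitions needed to state the theorem, followed by a discussion of earlier proofs.

#### 1.3.1 Proper Scores

Let $\mathcal P$ be any nonempty set of distributions on a measurable space $\mathcal Y$. Let $\mathcal L(\mathcal P)$ be the space of real functions that are integrable under every $P\in\mathcal P$. Following Ovcharov (2018), we write $f\cdot P=\int f\,\mathrm dP$.

A **score** is a loss $S\colon\mathcal P\times\mathcal Y\to\mathbb R$ such that $\mathbf S(P):=-S(P,\cdot)$ lies in $\mathcal L(\mathcal P)$ for every $P$. Its **negative entropy**, **entropy**, and **divergence** are

$$
G(Q):=\mathbf S(Q)\cdot Q,\qquad H(Q):=-G(Q),\qquad D(P,Q):=G(Q)-\mathbf S(P)\cdot Q .
$$

**Definition 1** (Gneiting and Raftery, 2007). A score is **proper** if $D(P,Q)\ge0$ for all $P,Q\in\mathcal P$. It is **strictly proper** if, in addition, $D(P,Q)=0$ implies $P=Q$.

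#### 1.3.2 Random Predictions

The prediction $\hat P$ is a random element of $\mathcal P$, independent of the target $Y\sim Q\in\mathcal P$. As in the original theorem, we assume that the expectations involved exist. Explicitly, $S$ is jointly measurable, $S(\hat P,Y)$ is integrable, and the **mean score** $m=\mathbb E[\mathbf S(\hat P)]$ exists in $\mathcal L(\mathcal P)$, meaning that

$$
m\cdot R=\mathbb E\big[\mathbf S(\hat P)\cdot R\big]\qquad\text{for all }R\in\mathcal P. \tag{1}
$$

By independence and Fubini's theorem,

$$
\mathbb E\big[S(\hat P,Y)\big]=-m\cdot Q. \tag{2}
$$

#### 1.3.3 Bregman Divergences

Bias and variance are both expressed through the **convex conjugate**

$$
G^*(f):=\sup_{R\in\mathcal P}\big(f\cdot R-G(R)\big)\in(-\infty,\infty],\qquad f\in\mathcal L(\mathcal P).
$$

**Definition 2** (Ovcharov, 2018; Gruber and Buettner, 2023). For $R\in\mathcal P$ and $f,g\in\mathcal L(\mathcal P)$ with $G^*(f)<\infty$, put

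$$
D_{G^*,R}(f,g):=G^*(g)-G^*(f)-(g-f)\cdot R .
$$

If this is nonnegative for all $g$, then $R$ is a **subgradient** of $G^*$ at $f$. If a map $T$ selects a subgradient $T(f)$ at each $f$ in its domain, its (restricted) **functional Bregman divergence** is $D_{G^*,T}(f,g):=D_{G^*,T(f)}(f,g)$.

**Definition 3** (Banerjee et al., 2005; Gruber and Buettner, 2023). The **functional Bregman Information** of a random element $F$ of $\mathcal L(\mathcal P)$ is

$$
\mathbb B_{G^*}[F]:=\mathbb E[G^*(F)]-G^*(\mathbb E[F]).
$$

#### 1.3.4 Other Proofs of Bias-Variance Decompositions

Gruber and Buettner (2023) assume that $\mathcal P$ is convex, $S$ is strictly proper, and $G$ is lower semicontinuous. They start from the representation of $D$ as a Bregman divergence due to Ovcharov (2018). Their Lemma 3.1 then shows that $\mathbf S^{-1}$ selects subgradients of $G^*$, exchanges the arguments of the divergence, and decomposes the expected dual divergence around its mean.

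For differentiable, strictly convex generators in finite dimensions, Pfau (2025) gives a short derivation. He characterizes a central prediction by a first-order condition and expands the divergence around it. Adlam et al. (2022) identify this prediction as a mean in dual coordinates. Alamri et al. (2026) treat the reverse order of arguments with the three-point identity. Proofs through a central prediction do not give the theorem in full, since a strictly proper score need not have one (cf. Example 1).

Closest to our argument is the mixed primal-dual form of a Bregman divergence, which Heskes (2025) works with and which Blondel et al. (2020) study as a Fenchel-Young loss. We go one step further by using that its conjugate term is identically zero when the dual variable is the score itself.

That vanishing is not new. It is an equality case of the Fenchel-Young inequality and is familiar from the correspondence between scoring rules and market cost functions (Abernethy et al., 2013). Gruber and Buettner (2023, Example 3.3) use it for the log score, and Gruber (2025, Section 1.4.2) for kernel scores, in both cases to evaluate the terms of the theorem after proving it. Our contribution is to derive the theorem from it.

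## 2 The Bias-Variance Decomposition via a Vanishing Conjugate

### 2.1 A Decomposition for All Proper Scores

We now state and prove the main result. Nothing after this subsection is needed for it.

**Theorem 1.** *Let $S$ be a proper score, and let $\hat P$ and $Y\sim Q$ be as in Section 1.3.2. Then $Q$ is a subgradient of $G^*$ at $\mathbf S(Q)$, and*

$$
\underbrace{\mathbb E\big[S(\hat P,Y)\big]}_{\text{Generalization Error}}
=\underbrace{D_{G^*,Q}\big(\mathbf S(Q),\mathbb E[\mathbf S(\hat P)]\big)}_{\text{Bias}}
+\underbrace{\mathbb B_{G^*}\big[\mathbf S(\hat P)\big]}_{\text{Variance}}
+\underbrace{H(Q)}_{\text{Noise}}, \tag{3}
$$

*where bias and variance are finite and nonnegative. If $S$ is strictly proper, then $\mathbf S$ is injective, so the bias equals $D_{G^*,\mathbf S^{-1}}\big(\mathbf S(Q),\mathbb E[\mathbf S(\hat P)]\big)$.*

*Proof.* Propriety says that $\mathbf S(P)\cdot R-G(R)\le0$, with equality at $R=P$. By (1), averaging over $P=\hat P$ gives $m\cdot R-G(R)\le0$. Taking suprema over $R$, we get

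$$
G^*(\mathbf S(P))=0\quad\text{for all }P\in\mathcal P,\qquad -\infty<G^*(m)\le0. \tag{4}
$$

Definitions 2 and 3 therefore read

$$
D_{G^*,Q}(\mathbf S(Q),g)=G^*(g)-g\cdot Q+G(Q),\qquad
\mathbb B_{G^*}\big[\mathbf S(\hat P)\big]=-G^*(m). \tag{5}
$$

For $g=m$, these two terms and $H(Q)=-G(Q)$ add up to $-m\cdot Q$. By (2), this is (3).

The first expression in (5) is nonnegative for every $g$ by the definition of $G^*$, so $Q$ is a subgradient. The second is nonnegative by (4). Finally, $\mathbf S(P)=\mathbf S(R)$ gives $D(P,R)=0$, which forces $P=R$ if $S$ is strictly proper. ∎

The strictly proper case is Theorem 3.2 of Gruber and Buettner (2023), without its convexity and semicontinuity assumptions. We follow the order of arguments in that theorem. The summary in Gruber (2025, Section 1.4.1) prints the two arguments of the bias in the opposite order, which we read as a misprint because $\mathbf S^{-1}$ need not be defined at $m$.

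The identity is also insensitive to how the mean score is defined. If $m\in\mathcal L(\mathcal P)$ is only known to be the pointwise mean, then (2) and (5) still hold. Hence so does (3), whenever its variance term is finite.

### 2.2 Bias and Variance without a Central Prediction

Equation (5) also describes both terms without any dual objects.

**Corollary 1.** *In the setting of Theorem 1, let $\rho(R):=\mathbb E[D(\hat P,R)]$. Then, for every $R\in\mathcal P$,*

$$
\mathbb B_{G^*}\big[\mathbf S(\hat P)\big]=\inf_{\mathcal P}\rho,\qquad
D_{G^*,R}(\mathbf S(R),m)=\rho(R)-\inf_{\mathcal P}\rho .
$$

*Proof.* By (1), $\rho(R)=G(R)-m\cdot R$, so $G^*(m)=-\inf\rho$. Insert this into (5), which holds with any $R$ in place of $Q$. ∎

Thus the variance is the smallest average divergence, which is how Heskes (1998) defines it for the Kullback-Leibler divergence. After subtracting the noise, Theorem 1 says that $\rho(Q)=(\rho(Q)-\inf\rho)+\inf\rho$.

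The classical proofs instead look for a **central prediction**, that is, a $\bar P\in\mathcal P$ for which $\rho(R)-D(\bar P,R)$ is constant in $R$. This can fail with only two outcomes.

**Example 1.** Let $\mathcal Y=\{0,1\}$, and identify a distribution with the probability $p\in[0,1]$ of outcome $1$. Let $S_{01}(p,y)$ be the zero-one loss of predicting class $1$ exactly when $p\ge\frac12$. This score is proper, so

$$
S(p,y):=(p-y)^2+S_{01}(p,y)
$$

is strictly proper. Its entropy $H(q)=q(1-q)+\min(q,1-q)$ is continuous.

Let $\hat P$ be uniform on $\{0,1\}$. Since $S(0,y)=2y$ and $S(1,y)=2(1-y)$, we have $m\equiv-1$ and $\rho=1-H$. By Corollary 1, the variance is $\frac14$ and the bias is $(q-\frac12)^2+|q-\frac12|$.

Because $m$ is constant, a central prediction would have to satisfy $S(\bar p,0)=S(\bar p,1)$. However, $|S(p,0)-S(p,1)|=|2p-1|+1$ for every $p$, so none exists.

### 2.3 Non-Strictly Proper Scores

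Theorem 1 extends the decomposition to non-strictly proper scores by using the target $Q$ itself as the subgradient. One may ask whether a fixed selection of subgradients could replace $\mathbf S^{-1}$ instead. The next result says exactly when this is possible.

**Proposition 1.** *For a proper score, the following are equivalent.*

1. *There is a function $b$ such that the bias in (3) equals $b(\mathbf S(Q),m)$ for all $\hat P$ and $Q$.*
2. *If $\mathbf S(Q)=\mathbf S(Q')$, then $D(P,Q)=D(P,Q')$ for all $P\in\mathcal P$.*

*In this case one can take $b=D_{G^*,T}$ for any right inverse $T\colon\mathbf S(\mathcal P)\to\mathcal P$ of $\mathbf S$.*

*Proof.* For a constant prediction $\hat P=P$, the bias is $D(P,Q)$ by (4) and (5). Hence the first statement implies the second.

Conversely, assume the second statement and put $Q'=T(\mathbf S(Q))$. Then $\mathbf S(Q')=\mathbf S(Q)$, so $Q'$ is a subgradient at $\mathbf S(Q)$ and $\rho(Q')=\rho(Q)$. Corollary 1 gives

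$$
D_{G^*,T}(\mathbf S(Q),m)=\rho(Q')-\inf\rho=\rho(Q)-\inf\rho,
$$

which is the bias. ∎

Kernel scores satisfy the second condition, whether or not the kernel is characteristic. Their divergence is the squared distance $\|\mu_P-\mu_Q\|^2$ between mean embeddings, and $\mathbf S(Q)=\mathbf S(Q')$ gives $D(Q',Q)=0$, that is, $\mu_Q=\mu_{Q'}$.

The score $S_{01}$ violates the condition. It has $\mathbf S(\frac12)=\mathbf S(1)$, while $D(0,\frac12)=0$ and $D(0,1)=1$. In general, therefore, the subgradient in (3) must depend on the target and not only on its score.

## 3 Aleatoric Uncertainty under Calibration

Gruber (2025, Section 1.5, Theorem 1) links the noise term to calibration by means of Jensen's inequality. For the entropy of a proper score, propriety gives this link directly.

In this section, $\hat P$ and $Y$ may be dependent. We call $\hat P$ **canonically calibrated** if it is a conditional distribution of $Y$ given $\hat P$.

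**Proposition 2.** *Let $S$ be a proper score with measurable entropy $H$, and let $\hat P$ be canonically calibrated. Let $R$ be a conditional distribution of $Y$ given $H(\hat P)$. Assume that $R$ is a random element of $\mathcal P$ depending measurably on $H(\hat P)$, and that $S(R,Y)$ is integrable. Then $H(\hat P)\le H(R)$ almost surely.*

*Proof.* Since $R$ is a function of $\hat P$, calibration and propriety give

$$
\mathbb E\big[S(R,Y)\mid\hat P\big]=-\mathbf S(R)\cdot\hat P\ge H(\hat P).
$$

Conditioning on $H(\hat P)$ turns the left side into $H(R)$ and leaves the right side unchanged. ∎

The thesis states this inequality for every concave $H$. For finitely many outcomes, its use of Jensen's inequality is justified (Pfanzagl, 1974). On general outcome spaces a restriction on $H$ is necessary, as a classical example of Choquet shows (see Phelps, 1966).

**Example 2.** Let $\mathcal P$ consist of all Borel distributions on $[0,1]$, and let $H(P)$ be the total mass of the atoms of $P$. This function is affine, hence concave. Take $Y$ uniform and $\hat P=\delta_Y$. Then $\hat P$ is calibrated and $H(\hat P)=1$ is constant. Consequently, $R$ is the uniform distribution and $H(R)=0<H(\hat P)$.

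## 4 Conclusion and Outlook

### 4.1 Summary

The general bias-variance decomposition follows from the identity $G^*\circ\mathbf S=0$, which restates propriety. The variance is $-G^*(m)$, the bias contains $+G^*(m)$, and the two cancel. Strict propriety serves only to write the target as $\mathbf S^{-1}(\mathbf S(Q))$.

### 4.2 Open Challenges

Like the original theorem, Theorem 1 concerns real-valued, integrable scores. We do not treat scores that take infinite values, such as the log score on distributions with different supports. Further, the infimum in Corollary 1 need not have a closed form. Estimating it from a finite ensemble for a general proper score is a separate problem.
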